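# Distances, matching moments and distribution free testing: a short proof of Khmaladze's rotation theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khmaladze's rotation theorem maps one projected Brownian motion into another, and so makes goodness of fit tests asymptotically distribution free. We derive it, at full strength, from one observation: the standard deviation of a projected Brownian motion is a distance to a subspace.

The same observation shows that the transformation can be built and justified without unitary operators. It is enough to shift the index function until its moments under the two distributions agree.

## 1. Introduction

For independent observations $X_1,\dots,X_n$ from a distribution $F$ on $\mathbb R^d$, consider the empirical process
$$
v_{nF}(\phi)=\frac1{\sqrt n}\sum_{i=1}^n\Big[\phi(X_i)-\int\phi\,dF\Big],\qquad \phi\in L_2(F).
$$
Its limit is the $F$-Brownian bridge $v_F$. When the parameters of a regular model are estimated by maximum likelihood, the limit is a projected Brownian motion $\hat v_F$, which also depends on the score functions.

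Extending his work on discrete distributions [4], Khmaladze [5, Theorem 7] showed how to remove this dependence. Take a reference distribution $G\ll F$ and put $l=\sqrt{dG/dF}$. For a suitable unitary operator $\hat K$, the process $\hat v_F(\hat K(l\psi))$ is a projected $G$-Brownian motion with prescribed score functions. The transformation has an explicit form, and it is one-to-one when $F$ and $G$ are equivalent.

In this paper we prove the theorem without calculating the covariance of the transformed process. Its standard deviation is a distance, and isometries preserve distances. The whole proof consists of Lemma 1 and the few lines after Theorem 4.

Distances also make the operator unnecessary. The following special case shows how.

**Proposition 1.** *Let $G\ll F$ and $G\ne F$. For $\psi\in L_2(G)$, let $t$ be the constant for which*
$$
\int l\,(\psi-t)\,dF=\int(\psi-t)\,dG .
$$
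*Then $\psi\mapsto v_F(l(\psi-t))$ is a $G$-Brownian bridge.*

Indeed, $l(\psi-t)$ under $F$ and $\psi-t$ under $G$ have equal first moments by the choice of $t$, and equal second moments by the choice of $l$. Their variances therefore agree, and the latter variance does not depend on $t$.

Let us compare this with the earlier proofs. In [5], the function $\hat K\phi$ is expanded in two bases and projected, and its squared norm is then evaluated. The cases of a fixed $F$ and of the mapping to Brownian motion have separate variance calculations. The shortest later proofs we know are those of Roberts [6, Section 2.7], by a chain of covariance matrix identities for discretized distributions, and of Algeri [1, Section IV], who moves the operator through the projection term by term. Both treat one particular operator, a product of reflections defined recursively. Zhang and Algeri [7] and, for point processes, Can, Khmaladze and Laeven [2] also work with reflections.

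These proofs are already short, the use of an isometry is Khmaladze's idea, and Lemma 1 is a textbook least squares fact. Our simplification has two parts. If the operator is given, as in Theorem 4, we save the calculation just described. If the transformation has to be constructed, as in [1] and [6], we also save the reflections, the check of their properties and the recursion (Theorem 5). The closed formula in Theorem 5 has a counterpart for regression residuals, due to Elton and Gardner [3], which we discuss in Section 3.4.

Section 2 contains the definitions and two lemmas. Sections 3.1 and 3.2 treat a fixed $F$ and the mapping to Brownian motion. Section 3.3, which does not depend on them, proves the main theorem. Section 3.4 shows that matching moments produces all of Khmaladze's transformations.

## 2. Preliminaries: projected Brownian motions and distances

An $F$-Brownian motion $w_F$ is a centred Gaussian process, linear in $\phi\in L_2(F)$, with standard deviation $\operatorname{sd}w_F(\phi)=\|\phi\|_F$. Equalities between random variables are understood almost surely, for each fixed argument.

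Let $q=(q_0,\dots,q_\kappa)^T$ be orthonormal in $L_2(F)$, with linear span $Q$. A *$q$-projected $F$-Brownian motion* is a process distributed as
$$
\hat v_F(\phi)=w_F\Big(\phi-\sum_{i=0}^\kappa\langle\phi,q_i\rangle_F\,q_i\Big).\tag{1}
$$
It vanishes on $Q$. In testing problems $q_0=1$ and $q_1,\dots,q_\kappa$ are the normalized scores, and then $\kappa=0$ gives the bridge $v_F$. Write $d_F(\phi,Q)=\min_{g\in Q}\|\phi-g\|_F$.

**Lemma 1.** *A centred Gaussian process $v$, linear in $\phi\in L_2(F)$, is a $q$-projected $F$-Brownian motion if and only if*
$$
\operatorname{sd}v(\phi)=d_F(\phi,Q)\qquad\text{for all }\phi .
$$

*Proof.* The argument of $w_F$ in (1) is the perpendicular from $Q$ to $\phi$, whose length is $d_F(\phi,Q)$. Conversely, the variances of a linear process determine its covariances by polarization, and these determine a centred Gaussian law. ∎

From now on, $G\ll F$, and $r=(r_0,\dots,r_\kappa)^T$ is orthonormal in $L_2(G)$, with span $R$. Since $\int l^2\psi^2\,dF=\int\psi^2\,dG$, multiplication by $l$ is a linear isometry of $L_2(G)$ into $L_2(F)$. If $F$ and $G$ are equivalent it is onto, with inverse $\phi\mapsto\phi/l$.

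The second lemma is needed only for the statements that involve no operator. Inner products with a vector of functions are taken coordinatewise. Call $h\in L_2(G)$ *balanced* if
$$
\langle lh,q\rangle_F=\langle h,r\rangle_G .
$$

**Lemma 2.** *Suppose $t\in\mathbb R^{\kappa+1}$ depends linearly on $\psi\in L_2(G)$, and $h=\psi-t^Tr$ is always balanced. Then $\psi\mapsto\hat v_F(lh)$ is an $r$-projected $G$-Brownian motion.*

*Proof.* The functions $lh$ and $h$ have equal norms, and so do their projections on $Q$ and on $R$, respectively. By Pythagoras' theorem, and because $\psi-h\in R$,
$$
d_F(lh,Q)=d_G(h,R)=d_G(\psi,R).
$$
Now apply Lemma 1. ∎

## 3. The main result and its corollaries

By Lemma 1, the task is to assign to $\psi$, linearly, a function that lies as far from $Q$ as $\psi$ lies from $R$. One can carry $R$ onto $Q$ by an isometry. One can also slide $\psi$ parallel to $R$ until it is balanced, and then multiply by $l$.

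### 3.1. The case of fixed $F$

Here $\kappa=0$ and $q_0=r_0=1$. If $G\neq F$, then $1-\int l\,dF=\frac12\|l-1\|_F^2>0$. Written out, Proposition 1 becomes Theorem 2 of [5].

**Theorem 2.** *If $G\ll F$ and $G\ne F$, then*
$$
v_G(\psi)=v_F(l\psi)-v_F(l)\,\frac{\int\psi\,(l^2-l)\,dF}{1-\int l\,dF}\tag{2}
$$
*is a $G$-Brownian bridge. For equivalent $F$ and $G$, the transformation is one-to-one.*

*Proof.* A function $h$ is balanced when $\int h\,(l^2-l)\,dF=0$. The fraction in (2) is thus the unique $t$ for which $\psi-t$ is balanced, and Lemma 2 applies.

Now let $F$ and $G$ be equivalent. Given $\phi\in L_2(F)$, choose the constant $s$ so that $\int(\phi-s)(l-1)\,dF=0$. Then $h=(\phi-s)/l$ is balanced, and $v_G(h)=v_F(\phi-s)=v_F(\phi)$. This recovers $v_F$ from $v_G$. ∎

No Lebesgue densities were used, so discrete distributions are included.

### 3.2. Mapping to Brownian motion

Let $F$ have an a.e. positive density $f$ on $[0,1]^d$. Let $\eta\ne\sqrt f$ be the square root of a density concentrated on a set $A\subset[0,1]^d$. Another choice of $r_0$ gives Theorem 6 of [5].

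**Corollary 3.** *The process*
$$
z(\psi)=v_F\big(\psi/\sqrt f\big)-v_F\big(\eta/\sqrt f\big)\,
\frac{\int\psi\,(\eta-\sqrt f)\,dx}{1-\int\eta\sqrt f\,dx}
$$
*is an $\eta$-projected standard Brownian motion. In particular, $z(\eta)=0$, and $z$ is a standard Brownian motion outside $A$.*

*Proof.* Take $G$ uniform, $\kappa=0$, $q_0=1$ and $r_0=\eta$. Then $l=1/\sqrt f$, and $h$ is balanced when $\int h\,(\eta-\sqrt f)\,dx=0$. The last fraction in the statement is the $t$ for which $\psi-t\eta$ is balanced, so Lemma 2 applies. Functions vanishing on $A$ are orthogonal to $\eta$, so the projection leaves them unchanged. ∎

### 3.3. Parametric family of distributions

Let $\kappa$ be arbitrary, and let $\mathcal L=Q+lR\subset L_2(F)$ have dimension $m+1$. Complete each of the orthonormal systems
$$
a_i=q_i,\qquad b_i=lr_i,\qquad 0\le i\le\kappa,
$$
in any way to an orthonormal basis of $\mathcal L$, indexed by $0\le i\le m$. The formulas in [5] are written for $m=2\kappa+1$. We allow smaller $m$ as well.

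Let $\phi_\perp$ be the component of $\phi$ orthogonal to $\mathcal L$. Khmaladze's operator is
$$
\hat K\phi=\phi_\perp+\sum_{i=0}^m a_i\langle\phi,b_i\rangle_F
=\phi-\sum_{i=0}^m a_i\langle\phi,a_i-b_i\rangle_F .\tag{3}
$$
It is unitary, because it fixes $\mathcal L^\perp$ and sends one orthonormal basis of $\mathcal L$ to another. The main theorem [5, Theorem 7] is the following.

**Theorem 4.** *Let $\hat v_F$ be a $q$-projected $F$-Brownian motion, and let $G\ll F$. Then $\hat v_G(\psi)=\hat v_F(\hat K(l\psi))$ is an $r$-projected $G$-Brownian motion, and*
$$
\hat v_G(\psi)=\hat v_F(l\psi)-\sum_{i=\kappa+1}^m\hat v_F(a_i)\,\langle l\psi,a_i-b_i\rangle_F .\tag{4}
$$
*For equivalent $F$ and $G$, the transformation is one-to-one.*

*Proof.* The map $J\psi=\hat K(l\psi)$ is a linear isometry with $JR=Q$. Hence
$$
\operatorname{sd}\hat v_G(\psi)=d_F(J\psi,JR)=d_G(\psi,R),
$$
and Lemma 1 gives the first claim. To get (4), apply $\hat v_F$ to (3) and recall that $\hat v_F(a_i)=0$ for $i\le\kappa$. For equivalent $F$ and $G$ the map $J$ is onto, so $\hat v_F(\phi)=\hat v_G(J^{-1}\phi)$ for every $\phi$. ∎

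The main theorem is now proved. Its statement still involves two completed bases and an operator. The next statement needs neither, and it extends (2) by replacing the number $1-\int l\,dF$ with a matrix. Put $C_{ij}=\langle q_i,lr_j\rangle_F$ for $0\le i,j\le\kappa$.

**Theorem 5.** *Let $G\ll F$. For every $\psi\in L_2(G)$, the system*
$$
(I-C)\,t=\langle l\psi,\ lr-q\rangle_F\tag{5}
$$
*has a solution. The process*
$$
\hat v_G(\psi)=\hat v_F(l\psi)-t^T\hat v_F(lr)\tag{6}
$$
*does not depend on the solution chosen, and is an $r$-projected $G$-Brownian motion. For equivalent $F$ and $G$, the transformation is one-to-one.*

*Proof.* System (5) says exactly that $\psi-t^Tr$ is balanced. If $I-C$ is invertible, Lemma 2 applies at once.

In general, note that
$$
\|s^T(lr-q)\|_F^2=2\,s^T(I-C)s,\qquad s\in\mathbb R^{\kappa+1}.
$$
If $s^T(I-C)=0$, it follows that $s^T(lr-q)=0$, so $s$ is orthogonal to the right side of (5). Hence (5) is solvable. If $(I-C)s=0$, then likewise $s^Tlr=s^Tq$, so $s^T\hat v_F(lr)=0$. Hence all solutions give the same value of (6). The solution of least norm is linear in $\psi$, and Lemma 2 applies again.

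For equivalent $F$ and $G$, use the solvability with $(F,q)$ and $(G,r)$ interchanged. It shows that every $\phi\in L_2(F)$ can be written as $lh+s^Tq$ with $h$ balanced. Then $\hat v_F(\phi)=\hat v_F(lh)=\hat v_G(h)$. ∎

### 3.4. Uniqueness and practical calculations

Nothing above depends on this subsection. Its purpose is to identify (6) with the transformations already in use.

The operator recommended in [5, Section 3.4] is $U=U_\kappa$, where $U_{-1}=I$ and $U_j=S_jU_{j-1}$. Here $S_j$ is the reflection in the hyperplane orthogonal to $U_{j-1}(lr_j)-q_j$, or the identity if this vector is zero. Inductively, $S_j$ sends $U_{j-1}(lr_j)$ to $q_j$ and fixes $q_0,\dots,q_{j-1}$. Thus $U(lr_i)=q_i$ for all $i\le\kappa$.

**Proposition 6.** (i) *The process $\hat v_F(U(l\psi))$ coincides with (6).*

(ii) *For every choice of bases in (3) there is an orthogonal matrix $O$ such that (4) coincides with (6), constructed from $Or$ in place of $r$.*

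*Proof.* (i) By induction, all the vectors defining the $S_j$ lie in the span of the functions $lr_i-q_i$. Therefore
$$
U(l\psi)=l\psi-t^T(lr-q)
$$
for some $t$. Taking inner products with $q$, and using $\langle U(l\psi),q\rangle_F=\langle l\psi,lr\rangle_F$, gives (5). Applying $\hat v_F$ gives (6).

(ii) Both processes are linear and vanish on $R$, so it suffices to compare them for $\psi\perp R$. Since $J\psi-l\psi\in Q+lR$, there are vectors $s,t$ with
$$
J\psi-s^Tq=l\,(\psi-t^Tr).\tag{7}
$$
The triples $(\psi,s,t)$ satisfying (7) with $\psi\perp R$ form a linear space. As $J\psi\perp Q$, taking squared norms in (7) gives $|s|=|t|$. Hence $t\mapsto s$ is a well-defined linear isometry on a subspace of $\mathbb R^{\kappa+1}$, and it extends to an orthogonal matrix $O$.

For $h=\psi-t^Tr$, equation (7) now yields
$$
\langle lh,q\rangle_F=-s=-Ot=\langle h,Or\rangle_G,
\qquad \hat v_F(J\psi)=\hat v_F(lh).
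$$
So $h$ differs from $\psi$ by an element of $R$ and is balanced for $Or$, and the two processes agree at $\psi$. ∎

The step from (7) to $O$ is the familiar "lurking isometry" device of operator theory.

For regression residuals in $\mathbb R^n$, Elton and Gardner [3, Lemma 10] obtain the closed form of a product of reflections by a matrix recursion, including the singular case. Their Theorem 7 gives a direct matrix argument in the nonsingular case, together with an analogue of (ii). We therefore claim no novelty for the matrix formula itself. Our contribution here is its derivation by matching moments.

In practice, part (i) replaces $\kappa+1$ successive reflections by one linear system. It also shows that the result does not depend on the order in which the pairs $(q_i,r_i)$ are treated. By part (ii), the freedom in completing the two bases adds nothing to the freedom of choosing an orthonormal basis of $R$.
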